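# Global Convergence of Guided Evolutionary Search: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Khattar and Jin (2022) state that their guided evolutionary search converges in distribution to the global optima of a noisy objective. The statement cannot be proved as printed: it is false for a linear objective on an interval, however fast the population grows. We give a corrected theorem with an elementary proof, which uses the variance of a sample mean and two linear inequalities. Each condition we add is necessary for the original conclusion. We therefore obtain concentration on the optimal set in every instance where that conclusion is true, and the conclusion itself when the maximizer is unique. With several maximizers, a weak limit need not exist. Separately, we give explicit population sizes that guarantee almost sure convergence for Lipschitz objectives.

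## 1 Introduction

Evolutionary search (ES) can tune a controller when only noisy episodic rewards are available. The winning entry of the 2021 CityLearn Challenge used an ES that selects candidates by a softmax of their rewards and perturbs them along a direction computed from trajectory data. Theorem 1 of Khattar and Jin (2022), henceforth KJ, asserts that the law of a candidate converges weakly to a measure on the set of global maximizers.

Their argument passes through the joint law of a generation, limit theorems for exchangeable variables, Prohorov's theorem, a Laplace-type lemma and a diagonal extraction. We work instead with the random distribution from which a generation is sampled. Given the past, the candidates are independent. When the mass near the optimum is compared with the mass far from it, the softmax normalizer cancels.

This comparison also shows that the printed theorem is false, so **what we prove is a corrected statement**. Our contributions are:

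- A counterexample to Theorem 1 and Corollary 1 of KJ (Example 1).
- A short proof of concentration on the optimal set, under necessary and sufficient conditions (Theorem 1). The whole proof is Lemma 1 and Appendix A.1.
- Examples showing that no part of the correction can be omitted (Appendix A.4).
- An independent guarantee with checkable hypotheses, which covers the transition kernel of KJ (Theorem 2 and Corollary 1).

The experimental results of KJ are not affected.

### 1.1 Related work

The algorithm of KJ is modeled on the method of generations (Zhigljavsky 1991; see also Ermakov and Zhigljavsky 1983). We know of no other proof of their theorem. Their Lemma 4 treats the limiting average of exchangeable weights as independent of those weights. Song and Li (2015) refuted the same step in the infinite-population analysis of Qi and Palmieri (1994), and pointed to the variance of the average fitness as the obstruction. That diagnosis is theirs. We show that in KJ the final theorem also fails, and determine when concentration does hold.

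For finite search spaces, Rudolph (1994) proved non-convergence of the canonical genetic algorithm, and Cerf (1998) proved convergence under suitably vanishing perturbations. Related continuous models are studied by Gerber and Douc (2020) and Neto et al. (2026). Malo et al. (2026) bound hitting times through the probability that the search distribution has too little mass near the optimum, a quantity close to our condition (h′).

Our ingredients are classical. Lemma 1 is the usual one-step estimate for particle methods (Del Moral 2004). Comparing two masses to cancel a normalizer is familiar from posterior consistency (Schwartz 1965) and replicator dynamics (Hofbauer and Sigmund 1998). Theorem 2 uses Fisher's observation that selection increases mean fitness. The moment bound behind Corollary 1 is a crude variant of one by Kalai and Vempala (2006).

## 2 Preliminaries

### 2.1 Problem setup

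Let $\mathcal Z\subset\mathbb R^d$ be the set of policy parameters and $f(\zeta)$ the expected episodic reward of parameter $\zeta$. As in KJ, $f$ attains its maximum $f^*$ on a nonempty set $\Upsilon$. All functions and kernels are measurable. We write

$$g=e^f,\qquad D(\zeta)=\operatorname{dist}(\zeta,\Upsilon),\qquad \mathbb B^*(\epsilon)=\{\zeta\in\mathcal Z:D(\zeta)\le\epsilon\},$$

and $p(\varphi)=\int\varphi\,dp$. Weak convergence is denoted by $\Rightarrow$.

### 2.2 Guided evolutionary search

**Algorithm 1 (KJ).** Fix an initial law $p_1$, population sizes $N_k$ and transition kernels $Q_k$. For $k=1,2,\dots$:

1. Draw $\zeta_1^k,\dots,\zeta_{N_k}^k$ independently from $p_k$.
2. Evaluate each candidate independently, obtaining a reward $R_j^k=f(\zeta_j^k)+\xi_j^k$ and a guidance signal $\varrho_j^k\sim M_k(\zeta_j^k,\cdot)$.
3. With $W_j^k=\exp(R_j^k)$ and $S_k=N_k^{-1}\sum_jW_j^k$, set

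$$p_{k+1}=\frac1{N_kS_k}\sum_{j=1}^{N_k}W_j^k\,Q_k(\zeta_j^k,\varrho_j^k,\cdot).\tag{1}$$

The sampling law $p_k$ is random. Its mean $\tilde P_k=\mathbb E\,p_k$ is the unconditional law of a candidate in generation $k$.

## 3 Theoretical analysis

We first restate Assumption 2 of KJ, keeping their labels.

**Assumption 1.**

- **(a)** The noises of generation $k$ are i.i.d. and independent of the past and of the candidates. They satisfy $|\xi_j^k|\le c_\xi$ and $\mathbb E\exp(\xi_j^k)=1$.
- **(b)** $\mathcal Z$ is compact and $|f|\le c_f$.
- **(c)** $f$ is continuous on $\mathbb B^*(\epsilon_0)$ for some $\epsilon_0>0$.
- **(d)** Each $Q_k$ has a bounded density with respect to a fixed probability measure $\mu$ that charges every $\mathbb B^*(\epsilon)$. For each $z$ and $\varrho$, $Q_k(z,\varrho,\cdot)\Rightarrow\delta_z$.
- **(e)** $N_k\to\infty$.
- **(f)** Each kernel $M_k$ is bounded.
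- **(g)** $p_1$ has full support.
- **(h)** $\liminf_k\tilde P_k(\mathbb B^*(\epsilon))>0$ for every $\epsilon>0$.

Theorem 1 of KJ claims that then $\tilde P_k\Rightarrow\lambda$ for some $\lambda$ carried by $\Upsilon$. The following example refutes this.

**Example 1.** Let $\mathcal Z=[0,1]$ and $f(z)=z$, with no noise and constant guidance. Let $\mu$ be Lebesgue measure, let $p_1$ have a positive density, and let $N_k\to\infty$ be arbitrary. Take

$$Q_k(z,d\zeta)\propto(1-4^k|\zeta-z|)_+\,\mu(d\zeta).\tag{2}$$

This density is at most $2\cdot4^k$ and the step length is at most $4^{-k}$, so (a)–(g) hold.

Let $J\subset[0,1]$ be an interval of positive length and $I$ its middle third. Choose $n$ with $\sum_{k\ge n}4^{-k}<|I|$. We have $p_1(I)>0$, and $Q_k(z,I)>0$ for $z\in I$. By induction, the event $G$ that all of generation $n$ lies in $I$ has positive probability. On $G$, every later candidate lies in $J$. Hence

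$$\tilde P_k(J)\ge\mathbb P(G)>0\qquad(k\ge n).$$

Taking $J=[1-\epsilon,1]$ verifies (h). Taking $J=[0,1/2]$ shows that $\tilde P_k\not\Rightarrow\delta_1$. Since (2) has the form allowed in Corollary 1 of KJ and $N_k$ was arbitrary, that corollary fails too. ∎

We say that the search **concentrates** if $\tilde P_k(\mathbb B^*(\epsilon))\to1$ for every $\epsilon>0$, or equivalently if $\tilde P_k(D)\to0$. The conclusion of KJ implies concentration. When $\Upsilon=\{\zeta^*\}$, the two are equivalent.

To state the missing conditions, let

$$s_k(\varphi)=\mathbb E\int|\varphi(\zeta)-\varphi(\zeta_1^k)|\,Q_k(\zeta_1^k,\varrho_1^k,d\zeta)$$

be the mean change of $\varphi$ in one transition.

**Assumption 2.**

- **(c′)** For every $\epsilon>0$ there is $b\in(0,e^{f^*})$ with $\tilde P_k(D>\epsilon,\ g>b)\to0$.
- **(d′)** $s_k(D)\to0$.
- **(h′)** For every $\epsilon>0$, $\ \lim_{\delta\downarrow0}\limsup_k\mathbb P\big(p_k(\mathbb B^*(\epsilon))<\delta\big)=0$.

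The first two conditions are mild. Condition (c′) is automatic if $f$ is continuous, or just upper semicontinuous, because compactness then makes the set in question empty for a suitable $b$. Condition (d′) holds if the convergence in (d) is uniform, in the sense that $\sup_{z,\varrho}\int\|\zeta-z\|\,Q_k(z,\varrho,d\zeta)\to0$.

Condition (h′) is the substantive change. Condition (h) says that a positive fraction of runs keep some mass near the optimum, whereas (h′) requires this of nearly all runs.

The proof needs one estimate. Put $C=e^{c_f+c_\xi}$, so that $g$, $W_j^k$ and $S_k$ all lie in $[1/C,C]$.

**Lemma 1.** *Assume (a) and (b). For $\varphi:\mathcal Z\to[0,1]$, let $A_k(\varphi)=N_k^{-1}\sum_jW_j^k\varphi(\zeta_j^k)$. Then*

$$\mathbb E|A_k(\varphi)-p_k(g\varphi)|\le CN_k^{-1/2},\qquad \mathbb E|S_k\,p_{k+1}(\varphi)-A_k(\varphi)|\le Cs_k(\varphi).$$

*Proof.* Given the past, $A_k(\varphi)$ is an average of $N_k$ i.i.d. variables in $[0,C]$ with mean $p_k(g\varphi)$. Its conditional variance is at most $C^2/N_k$, which gives the first bound. By (1), the second difference equals

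$$\frac1{N_k}\sum_jW_j^k\int\big(\varphi(\zeta)-\varphi(\zeta_j^k)\big)\,Q_k(\zeta_j^k,\varrho_j^k,d\zeta),$$

and $W_j^k\le C$. ∎

**Theorem 1.** *Assume (a), (b), (c) and (e). The search concentrates if and only if Assumption 2 holds. In particular, if $\Upsilon=\{\zeta^*\}$, then Assumption 2 is equivalent to $\tilde P_k\Rightarrow\delta_{\zeta^*}$.*

*Both equivalences remain true if (h′) is replaced by the original condition (h) together with $\operatorname{Var}(S_k)\to0$.*

The proof follows a mass $U_k$ near $\Upsilon$ and a mass $V_k$ away from it. Up to vanishing errors, one generation multiplies the first by at least $a/S_k$ and the second by at most $b/S_k$, where $b<a$. So $U_kV_{k+m}$ is asymptotically at most $(b/a)^m$. Since $U_k$ is rarely small, $V_{k+m}$ must be.

Like (h), condition (h′) concerns the behavior of the algorithm. The next result involves only its inputs. It is not used in the proof of Theorem 1.

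**Theorem 2.** *Assume (a) and (b), let $f$ be Lipschitz, and let $\mu$ be a probability measure that charges every $\mathbb B^*(\epsilon)$. Suppose that, for all $z$ and $\varrho$,*

$$Q_k(z,\varrho,\cdot)\ge\beta_k\mu,\qquad\int\|\zeta-z\|\,Q_k(z,\varrho,d\zeta)\le\sigma_k,$$

*where $\beta_k>0$, $\sum_k\sigma_k<\infty$ and $\sum_k\beta_k^{-1}N_{k+1}^{-1/2}<\infty$. Then $p_k(\mathbb B^*(\epsilon))\to1$ almost surely for every $\epsilon>0$. In particular, the search concentrates.*

**Corollary 1.** *Assume (a) and (b). Let $f$ be Lipschitz, $\mathcal Z$ convex with nonempty interior, $\mu$ uniform on $\mathcal Z$, and the guidance bounded. Let*

$$Q_k(z,\varrho,d\zeta)\propto\exp(-\|\zeta-z-\alpha_k\varrho\|/\iota_k)\,\mu(d\zeta),\tag{3}$$

*where $\iota_k>0$, $\alpha_k\ge0$ and $\sum_k(\iota_k+\alpha_k)<\infty$. The conclusion of Theorem 2 holds whenever*

$$N_{k+1}\ge k^4\exp(2\operatorname{diam}(\mathcal Z)/\iota_k).$$

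Kernel (3) is the one KJ use for CityLearn, with the minus sign in the exponent restored. These population sizes are far too large for practice. However, some growth condition beyond (e) is needed even for this kernel (Appendix A.4).

## 4 Conclusion and future directions

Once the hypotheses are placed on the sampling law, concentration of guided ES follows from a one-step estimate and a comparison of two masses. The stronger claim printed in KJ is false. It would be useful to find transition kernels for which (h′) can be verified with moderate population sizes, and to quantify how informative guidance reduces those sizes.

## A Proofs of the results in the main text

### A.1 Proof of Theorem 1

Here $o(1)$ denotes a random variable that tends to $0$ in $L^1$ as $k\to\infty$.

**Sufficiency.** Fix $\epsilon>0$ and take $b$ from (c′). The function $g$ equals $e^{f^*}>b$ on $\Upsilon$ and is uniformly continuous on the compact set $\mathbb B^*(\epsilon_0)$. So there are $r>0$ and $a>b$ with $g\ge a$ on $\mathbb B^*(2r)$. Define

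$$u=\min\{1,(2-D/r)_+\},\qquad v=\min\{1,(D/\epsilon-1)_+\},$$

and put $U_k=p_k(u)$ and $V_k=p_k(v)$. Then

$$gu\ge au,\qquad gv\le bv+C\,\mathbf 1\{D>\epsilon,\ g>b\}.$$

Both $u$ and $v$ are Lipschitz functions of $D$, so $s_k(u),s_k(v)\to0$ by (d′). Lemma 1 and (e) give

$$S_k\,p_{k+1}(\varphi)=p_k(g\varphi)+o(1),\qquad\varphi\in\{u,v\}.\tag{4}$$

Together with (c′), this yields

$$S_kU_{k+1}\ge aU_k-o(1),\qquad S_kV_{k+1}\le bV_k+o(1).$$

Fix $m$ and let $\Pi_k=S_k\cdots S_{k+m-1}$. Since $0<S_i\le C$, iterating $m$ times gives

$$\Pi_kU_{k+m}\ge a^mU_k-o(1),\qquad\Pi_kV_{k+m}\le b^mV_k+o(1).$$

All $U_i$ and $V_i$ lie in $[0,1]$, so

$$a^mU_kV_{k+m}\le\Pi_kU_{k+m}V_{k+m}+o(1)\le b^m+o(1).$$

For any $\delta>0$ we have $V_{k+m}\le\mathbf 1\{U_k<\delta\}+U_kV_{k+m}/\delta$. Take expectations, and recall that $v=1$ on $\{D>2\epsilon\}$ and $u=1$ on $\mathbb B^*(r)$:

$$\limsup_k\tilde P_k(D>2\epsilon)\le\limsup_k\mathbb P\big(p_k(\mathbb B^*(r))<\delta\big)+\frac{(b/a)^m}{\delta}.$$

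Let $m\to\infty$ and then $\delta\downarrow0$. By (h′), the left side is $0$. This proves concentration.

**Sufficiency under (h).** Suppose instead that (h) holds and $\operatorname{Var}(S_k)\to0$. Then $S_k=\mathbb ES_k+o(1)$, and taking expectations in (4) gives

$$(\mathbb ES_k)\,\tilde P_{k+1}(\varphi)=\tilde P_k(g\varphi)+o(1).$$

The argument after (4) now applies with $\tilde P_k$ and $\mathbb ES_k$ in place of $p_k$ and $S_k$. For the deterministic measures $\tilde P_k$, condition (h′) is exactly (h).

**Necessity.** Suppose the search concentrates. Conditions (c′) and (h) are immediate. Condition (h′) follows from Markov's inequality:

$$\mathbb P\big(p_k(\mathbb B^*(\epsilon))<1/2\big)\le2\tilde P_k(D>\epsilon)\to0.$$

Since $W_j^k/S_k\ge C^{-2}$, equation (1) gives $s_k(D)\le C^2\tilde P_{k+1}(D)+\tilde P_k(D)\to0$, which is (d′).

Finally, (b) and (c) give $\mathbb E|e^{f^*}-p_k(g)|=e^{f^*}-\tilde P_k(g)\to0$. By Lemma 1, the bounded variables $S_k=A_k(1)$ tend to $e^{f^*}$ in $L^1$, so $\operatorname{Var}(S_k)\to0$. ∎

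**Remark.** Under (d′), Lemma 4 of KJ would give (4) with $\tilde P_k$ in place of $p_k$ and $\tilde P_k(g)$ in place of $S_k$. Wherever that lemma is valid and (c′) and (d′) hold, the lines after (4) therefore derive concentration from (h). It follows that the lemma fails in Example 1.

### A.2 Proof of Theorem 2

**The mean weight converges.** Let $w_k=p_k(g)$ and

$$e_k=|S_k-w_k|+|S_kw_{k+1}-p_k(g^2)|.$$

Since $\beta_k\le1$, we have $\sum_kN_k^{-1/2}<\infty$. Since $g$ is Lipschitz, $\sum_ks_k(g)<\infty$. Lemma 1 with $\varphi=1$ and $\varphi=g/C$ gives $\sum_k\mathbb Ee_k<\infty$, so $\sum_ke_k<\infty$ almost surely. Moreover,

$$w_kw_{k+1}\ge p_k(g^2)-Ce_k\ge w_k^2-Ce_k,$$

so $w_{k+1}\ge w_k-C^2e_k$. A bounded sequence with summable decreases converges. Thus, almost surely, $w_k$ and $S_k$ have a common limit $w\le e^{f^*}$.

**The limit is optimal.** Fix $r\in(0,1]$ and put

$$a=\inf_{\mathbb B^*(r)}g,\qquad u_k=\Big(r-\sum_{i\ge k}\sigma_i-D\Big)_+,\qquad U_k=p_k(u_k).$$

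Since $D$ is 1-Lipschitz, Jensen's inequality gives $\int u_{k+1}(\zeta)\,Q_k(z,\varrho,d\zeta)\ge u_k(z)$. By (1),

$$S_kU_{k+1}\ge A_k(u_k)\ge aU_k-e_k',\qquad e_k'=|A_k(u_k)-p_k(gu_k)|.$$

By Lemma 1, $\sum_{k\ge2}\mathbb Ee_k'/\beta_{k-1}<\infty$, so $e_k'/\beta_{k-1}\to0$ almost surely. Also, $U_k\ge\beta_{k-1}\mu(u_k)$ and $\mu(u_k)\to\mu((r-D)_+)>0$. Hence $U_k>0$ for large $k$, and $e_k'/U_k\to0$. It follows that

$$\liminf_kU_{k+1}/U_k\ge a/w.$$

Because $U_k\le1$, this forces $w\ge a$. Letting $r\downarrow0$ along a sequence gives $w=e^{f^*}$ almost surely.

Given $\epsilon>0$, compactness provides $b<e^{f^*}$ with $g\le b$ on $\{D\ge\epsilon\}$. Then, almost surely,

$$p_k(D>\epsilon)\le\frac{e^{f^*}-w_k}{e^{f^*}-b}\to0.$$

Concentration follows by bounded convergence. ∎

### A.3 Proof of Corollary 1

Fix $k$, $z$ and $\varrho$. Write $Q=Q_k(z,\varrho,\cdot)$ and $h(\zeta)=\|\zeta-z-\alpha_k\varrho\|/\iota_k$. The function $h$ varies by at most $\operatorname{diam}(\mathcal Z)/\iota_k$ on $\mathcal Z$. We may therefore take $\beta_k=\exp(-\operatorname{diam}(\mathcal Z)/\iota_k)$, and then $\beta_k^{-1}N_{k+1}^{-1/2}\le k^{-2}$.

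The map $\zeta\mapsto(z+\zeta)/2$ sends $\mathcal Z$ into itself, and $h$ is convex. Thus

$$\int e^{-h}\,d\mu\ge2^{-d}\int e^{-h((z+\zeta)/2)}\,\mu(d\zeta)\ge2^{-d}e^{-h(z)/2}\int e^{-h/2}\,d\mu.$$

This says that $Q(e^{h/2})\le2^de^{h(z)/2}$, so $Q(h)\le h(z)+2d$ by Jensen's inequality. Since $\|\zeta-z\|\le\iota_k(h(\zeta)+h(z))$, we may take

$$\sigma_k=2\alpha_k\sup\|\varrho\|+2d\,\iota_k,$$

which is summable. Theorem 2 applies. ∎

### A.4 Examples showing that each correction is needed

Example 1 satisfies Assumption 1, (c′) and (d′), so (h′) cannot be omitted. The examples below treat the other changes.

We keep $\mathcal Z$, $\mu$, $p_1$, the zero noise and the constant guidance of Example 1. Each example specifies $Q_k(z,\cdot)$ for $z$ in a set $J_k$ and uses (2) elsewhere. Every $Q_k$ has a bounded density, and generation $k$ lies in $J_k$ almost surely. All four examples fit the control setting of KJ: take one decision step with reward $f(x)$ for action $x$, and the policy $\arg\min_{x\in[0,1]}(x-\zeta)^2=\zeta$.

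**Example 2: (d′) cannot be omitted.** Let $f(z)=z$ and

$$J_k=(0,2^{-k}]\cup[1-2^{-k},1).$$

For $z\in J_k$, let $Q_k(z,\cdot)$ be uniform on $J_{k+1}$. Each $z$ belongs to only finitely many $J_k$, so (d) holds. For $k\ge2$, $p_k$ is uniform on $J_k$. Hence Assumption 1, (c′) and (h′) hold, but $\tilde P_k\Rightarrow(\delta_0+\delta_1)/2$ while $\Upsilon=\{1\}$.

**Example 3: (c′) cannot be omitted.** Keep these sets $J_k$ and take $N_k=4^k$. Let $f(z)=|2z-1|$ for $z>0$ and $f(0)=0$. Then $\Upsilon=\{1\}$ and (c) holds. From $z\in J_k$, sample uniformly from $J_{k+1}$ with probability $1/k$, and otherwise uniformly from the nearer component of $J_{k+1}$. The mean step length is at most $1/k+2^{-k}$, so (d) and (d′) hold.

For $k\ge2$, let $x_k=p_k([1/2,1])$, and let $y_k$ be the total normalized weight of the candidates in $[1/2,1]$. Then

$$x_{k+1}-\tfrac12=(1-\tfrac1k)(y_k-\tfrac12).$$

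Since $f$ varies by at most $2^{1-k}$ on $J_k$, the weight $y_k$ is within $O(2^{-k})$ of the fraction of candidates in $[1/2,1]$. That fraction has conditional mean $x_k$ and conditional standard deviation at most $2^{-k}$. Therefore

$$k\,\mathbb E|x_{k+1}-\tfrac12|\le(k-1)\,\mathbb E|x_k-\tfrac12|+O(k2^{-k}).$$

Summing gives $\mathbb E|x_k-\frac12|=O(1/k)$. So (h) and (h′) hold, but again $\tilde P_k\Rightarrow(\delta_0+\delta_1)/2$.

**Example 4: with several maximizers, there may be no weak limit.** Let $f\equiv0$, $t_k=\sin^2\sqrt k$ and $J_k=[0,1]\cap[t_k-1/k,\,t_k+1/k]$. For $z\in J_k$, let $Q_k(z,\cdot)$ be uniform on $J_{k+1}$. Every step has length at most $2/k+|t_{k+1}-t_k|\to0$, so Assumptions 1 and 2 hold. But $\tilde P_k$ is uniform on $J_k$ for $k\ge2$, and has both $\delta_0$ and $\delta_1$ as limit points.

**Remark on kernel (3).** The failure in Example 1 does not depend on bounded steps. Use (3) instead of (2), with $\iota_k=4^{-k}$, $\alpha_k=0$ and $N_k=k$. The normalizing integral is at least $\iota_k/2$, so a step from generation $k$ exceeds $2^{-k}$ with probability at most $4\exp(-2^k)$. Choose $n$ so that

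$$\sum_{k\ge n}2^{-k}<|I|,\qquad\sum_{k\ge n}4(k+1)\exp(-2^k)\le\tfrac12.$$

A union bound gives $\tilde P_k(J)\ge\mathbb P(G)/2$ for $k\ge n$. As before, Assumption 1 holds and the search does not concentrate.
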